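\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}

\title{\bfseries Optimal Liquidation with Fixed and Role-Reversing\\
Support and Resistance Levels is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider perpetual liquidation under a geometric multi-skew Brownian motion
in which some levels switch between support and resistance when the price
reaches given triggers. For any fixed $K>1$, it is PSPACE-complete to
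distinguish the case in which selling at once is optimal from the case in
which waiting is worth at least $K$ times as much. All levels may have the
same prescribed strength. The hard instances have either exponentially close
levels and a fixed discount rate, or integer levels, zero drift and an
exponentially small discount rate. If the trigger intervals are nested to
depth $d$, the value can be computed to any fixed relative accuracy in
polynomial time of degree $O(d+1)$. Under the exponential time hypothesis the
degree cannot be $o(d)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Chartists make two claims about special prices. The first is that a falling
price tends to turn at a \emph{support} and a rising price at a
\emph{resistance}. The second is that a level changes its role once it has
been decisively broken. Each claim has led to a stopping problem that can be
solved.

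Levels with fixed roles can be modelled by the local-time push of skew
Brownian motion \cite{HS81}, whose optimal stopping was studied by Alvarez and
Salminen \cite{AS17}. Maeda \cite{M1} solved the liquidation problem with two
such levels. His criterion for selling exactly at a resistance of skew $\beta$
is an inequality for its \emph{permeability} $(1+\beta)/(1-\beta)$. The
revision \cite{M2} handles any finite number of fixed levels through the
concave majorant of Dayanik and Karatzas \cite{DK03}, and the buyer's problem
is treated there and in \cite{M3}. Role reversal at a single level was studied
by Jacka and Maeda \cite{JM20} and by Henderson, Jacka, Liu and Maeda
\cite{HJLM26}. They attach a flag to the level, which switches at a trigger on
either side of it. The concluding section of \cite{M1} proposes to join the
two models by giving each of its levels a flag.

This paper determines how far the solvability of the fixed-role model extends
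in that direction when the number of levels is arbitrary. The answer depends
on the \emph{depth} $d$, the length of the longest chain of strictly nested
trigger intervals. For bounded depth the value can be approximated in
polynomial time. For unrestricted depth, approximating it within any constant
factor is PSPACE-hard, and so is deciding whether to sell now. Approximation
remains possible in polynomial space. Under the exponential time hypothesis
(ETH), the exponent of the running time cannot be $o(d)$.

The lower bounds use a mixture of fixed and reversing levels, all of one
strength, and reversal always has the orthodox direction: broken support
becomes resistance, and conversely. They need one exponentially small
quantity, which can be either the spacing of the levels or the discount rate.

The mechanism is a change in the way permeabilities combine. For fixed levels
they multiply, as the determinants of the crossing matrices of \cite{M1} do. A
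group of reversing levels still has a permeability, and we give an exact
formula for its behaviour when one more layer of triggers is put around the
group. On a logarithmic scale this formula sums over the states of the new
flags and truncates each summand. Sums and truncations suffice to evaluate
quantifiers.

\subsection{Why a complexity bound}

A flag with two triggers is a relay in the sense of Preisach \cite{P35}. The
reachable states of a family of relays, and their nesting, are described in
\cite{TM20,FMT22}, and relays driven by a Markov input without feedback are
studied in \cite{SR17}. That $n$ flags can have $2^n$ reachable states is
therefore known. A count of states does not exclude a product formula or a
short recursion for the value. A complexity bound does, unless
$\mathrm P=\mathrm{PSPACE}$.

Hardness is familiar for controlled processes that are partially observed or
whose transitions are specified by circuits \cite{PT87,MGLA00}, and Preisach
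memory has been used as the stack of an external machine \cite{F26}. Here the
state is fully observed and the holder cannot influence it. There is a single
Brownian motion, and raising a flag can only strengthen the upward push, so no
negation is available. To overcome the last difficulty we borrow the slice
functions of Berkowitz \cite{B82}. We know of no earlier complexity bound for
a support and resistance model.

\subsection{Outline}

Section~\ref{sec:model} defines the model and states the lower and upper
bounds (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
Section~\ref{sec:clusters} derives the composition formula
(Proposition~\ref{prop:gate}). Section~\ref{sec:compute} uses it to build a
group of levels that acts as a support or as a resistance according to the
truth of a quantified formula (Theorem~\ref{thm:cluster}).
Section~\ref{sec:verify} transfers this to the stopping problem,
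Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:concl}
concludes. Appendix~\ref{app:proof} contains one error estimate.

\section{The model}
\label{sec:model}

\subsection{Charts with role reversal}

We work with the log-price $X=\log S$. A \emph{chart} consists of distinct
levels $z_1,\dots,z_n$, triggers $l_i<z_i<h_i$, skew coefficients
$\beta_i(0),\beta_i(1)\in(-1,1)$, an initial price $S_0$ and initial flags.
The flag $F^i_t\in\{0,1\}$ equals $1$ when $X_t\ge h_i$, equals $0$ when
$X_t\le l_i$, and otherwise keeps its value. A level is \emph{reversing} if
both triggers are finite. The only other case allowed is $l_i=-\infty$,
$h_i=\infty$, and the level is then \emph{fixed}. Different levels may share
triggers. With $\sigma>0$, $\nu=\mu-\frac12\sigma^2$ and $\ell^z$ the
symmetric local time,
\begin{equation}
dX_t=\nu\,dt+\sigma\,dB_t+\sum_{i=1}^n\beta_i(F^i_t)\,d\ell^{z_i}_t(X).
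\label{eq:SDE}
\end{equation}
Charts with only fixed levels give the model of \cite{M2}. From \cite{HJLM26}
we keep the two triggers, and omit the neutral regime and the
regime-dependent coefficients.

For $\beta\in(0,1)$, a \emph{$\beta$-chart} has $\beta_i(1)=\beta$ and
$\beta_i(0)=-\beta$ for all $i$. Flag $1$ then means support and flag $0$
resistance, and we write
\[
\pi:=\frac{1+\beta}{1-\beta}>1 .
\]
The \emph{depth} of a chart is the largest $d$ for which there are reversing
levels with $l_{i_1}<\dots<l_{i_d}<h_{i_d}<\dots<h_{i_1}$.

Given a finite set of \emph{nodes} containing all levels and finite triggers,
say that $X$ makes a \emph{step} when it reaches a node different from the
last one visited. Flags change only at steps. With frozen flags
\eqref{eq:SDE} has a unique strong solution \cite{HS81,LG84}, and we
concatenate these solutions. The durations of the steps follow finitely many
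laws on $(0,\infty]$, so steps do not accumulate. The pair $(X,F)$ is strong
Markov.

\subsection{The stopping problem}

\begin{assumption}
\label{ass:r}
$r>\max(\mu,0)$.
\end{assumption}

The value function is $v(x,f):=\sup_\tau\E_{x,f}[e^{-r\tau}S_\tau]$, with
pay-off $0$ on $\{\tau=\infty\}$. We write $v$ for its value at the initial
state, omit $f$ when $x$ determines it, and write $T_x$ for the hitting time
of $x$.

Let $\Lop u=\frac12\sigma^2u''+\nu u'$. For $u$ continuous and piecewise
$C^2$, the It\^o--Tanaka formula for $u(X_t)$ contains, at a level $z$ whose
current skew is $b$, the term
\begin{equation}
\tfrac12\bigl[(1+b)u'(z^+)-(1-b)u'(z^-)\bigr]\,d\ell^z_t ;
\label{eq:defect}
\end{equation}
see \cite[Lemma~2.2]{M2}. If $u'(z^\pm)=0$, this term vanishes whatever the
flag is. The roots of $\frac12\sigma^2\alpha^2+\nu\alpha=r$ satisfy
$\alpha_1<0<1<\alpha_2$. The solutions of $\Lop u=ru$ with initial data
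$(1,0)$ and $(0,1)$ are
\[
\varphi_0(t)=\frac{\alpha_2e^{\alpha_1t}-\alpha_1e^{\alpha_2t}}{\alpha_2-\alpha_1}\ge1,
\qquad
\varphi_1(t)=\frac{e^{\alpha_2t}-e^{\alpha_1t}}{\alpha_2-\alpha_1}.
\]
The function $e^t/\varphi_0(t)$ attains its maximum $C_0\in[1,e^{t_*}]$ at
\[
t_*=\frac1{\alpha_2-\alpha_1}\log\frac{\alpha_2(1-\alpha_1)}{|\alpha_1|(\alpha_2-1)}>0 .
\]

\begin{lemma}[a bound for all flags]
\label{lem:apriori}
If no level exceeds $A$, then $v(x,f)\le C_0e^A$ for $x\le A$, and
$v(x,f)=e^x$ for $x\ge A+t_*$.
\end{lemma}

\begin{proof}
Let $U(x)$ equal $C_0e^A$ for $x\le A$, equal $C_0e^A\varphi_0(x-A)$ on
$[A,A+t_*]$, and equal $e^x$ beyond. Then $U$ is $C^1$, $U\ge e^x$ and
$(\Lop-r)U\le0$. Since $U'=0$ at every level, $e^{-rt}U(X_t)$ is a
non-negative supermartingale. Hence $v\le U$.
\end{proof}

\subsection{The two bounds}

The constants $\mu$ and $\sigma^2$ are fixed rationals. An input consists of
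$r$ and a chart. The rate, the skews and the \emph{prices}
$S_0,e^{z_i},e^{l_i},e^{h_i}$ are rationals written in binary, infinite
triggers being omitted. Let $L$ be the length of the input. For $K>1$, the
problem $\Gap_K$ is to decide which of
\[
v=S_0\qquad\text{and}\qquad v\ge KS_0
\]
holds, given that one of them does.

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $K>1$ and a rational $\beta\in(0,1)$. Then $\Gap_K$ is PSPACE-hard for
$\beta$-charts under either of the following restrictions.
\begin{enumerate}
\item[(a)] The rate $r$ is any fixed rational satisfying
Assumption~\ref{ass:r}, and all levels and finite triggers lie in a compact
interval depending only on $K,\mu,\sigma,r$.
\item[(b)] The drift is $\mu=0$, all levels and finite triggers are at integer
prices of size $O(n)$, and $r=2^{-J}$ with $J=O(n)$.
\end{enumerate}
If ETH holds, then in neither case can $\Gap_K$ be solved in time
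$G(d)L^{o(d)}$ with $G$ computable.
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
Fix $\bar r$. Given any chart, any $r\le\bar r$ satisfying
Assumption~\ref{ass:r}, and $\varepsilon\in(0,1)$, the value $v$ can be
computed within a factor $1+\varepsilon$
\begin{enumerate}
\item[(i)] in time $(L/\varepsilon)^{O(1)}(n+1)^{O(d)}$;
\item[(ii)] by another algorithm, in space $(L/\varepsilon)^{O(1)}$.
\end{enumerate}
\end{theorem}

Together these show that the promise problem $\Gap_K$ is PSPACE-complete in
both settings (a) and (b).

\section{Clusters and the crossing formula}
\label{sec:clusters}

In this section and the next we fix $\beta$ and study the \emph{ideal walk}.
This is a nearest-neighbour walk on consecutive integer sites, each of which
carries a level. Its odds of stepping up are $\pi:1$ at a support and $1:\pi$
at a resistance. Triggers are at sites, and flags switch as before.

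\subsection{Permeability}

A \emph{cluster} is a block of sites, labelled $1,\dots,N$, in which each
reversing level either has both triggers in the block or has both outside it.
Flags of the first kind are \emph{internal}. Flags of the second kind cannot
change while the walk is in the block, and we call them \emph{inputs}. A
cluster without inputs is \emph{closed}.

All internal flags equal $0$ when the walk is at site $1$, and equal $1$ when
it is at site $N$. The following quantities therefore depend on the inputs
only. Let $p^+$ be the probability of reaching $N+1$ before $0$ from site $1$,
and $p^-$ the probability of reaching $0$ before $N+1$ from site $N$. Put
\begin{equation}
\Pi:=\frac{p^+}{p^-},\qquad R:=\frac1{p^+}-1-\frac1\Pi .
\label{eq:PiR}
\end{equation}
We call $\Pi$ the \emph{permeability} of the cluster. For a single level it is
$\pi^{\pm1}$, as in \cite{M1}. A path from $1$ to $N+1$ passes through $N$, so
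$p^+\le1-p^-$, and hence $R\ge0$.

Suppose that a function $s$ has increments
\begin{equation}
s(1)-s(0)=1,\qquad s(N)-s(1)=R,\qquad s(N+1)-s(N)=1/\Pi .
\label{eq:scale}
\end{equation}
Then $s(N+1)-s(0)=1/p^+$. The mean of $s$ at the exit from the cluster is thus
$s(1)$ from site $1$ and $s(N)$ from site $N$. In this sense a cluster has a
scale function when seen from outside, although its internal flags keep
switching.

\begin{lemma}[stages in series]
\label{lem:series}
Suppose that a passage consists of stages $0,\dots,m$ arranged in a line.
Given the past, let a visit to stage $j$ from below leave it upwards with
probability $a_j>0$, and let a visit from above leave it downwards with
probability $b_j>0$. Then the probabilities of crossing all the stages
satisfy
\[
\frac{p^+}{p^-}=\prod_{j=0}^m\frac{a_j}{b_j},\qquad p^+\ge\prod_{j=0}^ma_j .
\]
In particular, the permeabilities of adjacent clusters multiply.
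\end{lemma}

\begin{proof}
For two stages, summing over the number of returns to their common boundary
gives $p^+=a_0a_1/D$ and $p^-=b_0b_1/D$, where $D=1-(1-a_1)(1-b_0)\le1$. The
two stages together form one stage, and induction completes the proof.
\end{proof}

\subsection{Gates}

A \emph{register} is a list of $m$ flags. It is in \emph{state}
$j\in\{0,\dots,m\}$ if its first $j$ flags are $1$ and the others are $0$.
Several levels may use the same flag, by having the same triggers.

Consider a cluster whose inputs may include the flags of a register. Hold its
other inputs fixed, and let $\Pi_j,R_j$ be the quantities \eqref{eq:PiR} in
state $j$. Choose integers $u_1>\dots>u_m\ge1$ and $1\le v_1<\dots<v_m$. Place
$u_1$ fixed supports immediately below the cluster and $v_m$ fixed resistances
immediately above it. Put the lower trigger $l_i$ of the $i$th flag $u_i$
sites below the first site of the cluster, and its upper trigger $h_i$ at
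$v_i$ sites above the last. The enlarged block is a cluster in which the
register is internal. We call it a \emph{gate}. Since
\[
l_1<\dots<l_m<h_1<\dots<h_m ,
\]
no two of the new trigger intervals are nested, and the depth grows by at most
one.

\begin{proposition}[Crossing a gate]
\label{prop:gate}
Put $v_{m+1}=v_m+1$, $\lambda_i=(\pi^{u_i}-1)/(\pi-1)$ and
$\rho_i=(\pi^{v_i}-1)/(\pi-1)$. The gate satisfies
\begin{align}
\Pi&=\pi^{u_1-v_m}\,\Pi_m\prod_{i=1}^m
\frac{\lambda_i+R_i+\rho_i/\Pi_i}{\lambda_i+R_{i-1}+\rho_i/\Pi_{i-1}},
\label{eq:gate}\\
\frac1{p^+}&\le\frac{\rho_{m+1}}{\rho_1}
\Bigl(1+\frac{\lambda_1+R_0+\rho_1/\Pi_0}{\pi^{u_1}}\Bigr).
\label{eq:gatep}
\end{align}
\end{proposition}

\begin{proof}
Take the states of the register as the stages in Lemma~\ref{lem:series}. Set
$l_0=l_1-1$, $h_0=l_1$, $l_{m+1}=h_m$ and $h_{m+1}=h_m+1$. Stage $j$ is
entered from below at the site $h_j$ and from above at $l_{j+1}$. It is left
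downwards at $l_j$ and upwards at $h_{j+1}$.

Define $s_j$ by \eqref{eq:scale} across the inner cluster in state $j$, and
extend it by multiplying the increment by $\pi$ at each site as one moves away
from that cluster. During stage $j$, the values of $s_j$ at the times when the
walk is outside the inner cluster form a martingale. Writing
$s_j[x,y]=s_j(y)-s_j(x)$, we obtain
\[
a_j=\frac{s_j[l_j,h_j]}{s_j[l_j,h_{j+1}]},\qquad
b_j=\frac{s_j[l_{j+1},h_{j+1}]}{s_j[l_j,h_{j+1}]} .
\]
For $1\le i\le m$ and $1\le i'\le m+1$ we have
$s_j[l_i,h_{i'}]=\lambda_i+R_j+\rho_{i'}/\Pi_j$. Also
$s_0[l_0,h_0]=\pi^{u_1}$ and $s_m[l_{m+1},h_{m+1}]=\pi^{v_m}/\Pi_m$.
Multiplying the ratios $a_j/b_j$ gives \eqref{eq:gate}. The bracket in
\eqref{eq:gatep} is $1/a_0$, and $a_j\ge\rho_j/\rho_{j+1}$ for $j\ge1$ because
$R_j\ge0$. This gives \eqref{eq:gatep}.
\end{proof}

If the inner cluster does not use the register, the product in
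\eqref{eq:gate} is $1$ and permeabilities multiply as for fixed levels. That
product is the whole effect of role reversal.

\section{Computing with permeabilities}
\label{sec:compute}

\subsection{Terms}

Write $[x]_a^b=\min(\max(x,a),b)$.

\begin{definition}[terms]
\label{def:terms}
A \emph{term} is an integer-valued expression in the states of finitely many
registers, built by the following rules.
\begin{enumerate}
\item[(i)] An affine expression $c+\sum_iw_if_i$ in the flags, with integers
$c$ and $w_i\ge0$, is a term.
\item[(ii)] A finite sum of terms is a term.
\item[(iii)] Let $x$ be a term and $x_j$ its value when a given register of
$m$ flags is in state $j$. For integers $\theta_1<\dots<\theta_m$, with
$\theta_0=-\infty$ and $\theta_{m+1}=\infty$, the \emph{gate}
\begin{equation}
\Gamma:=\sum_{j=0}^m[x_j]_{\theta_j}^{\theta_{j+1}}-\sum_{i=1}^m\theta_i
=x_m+\sum_{i=1}^m\bigl((\theta_i-x_i)^+-(\theta_i-x_{i-1})^+\bigr)
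\label{eq:Gamma}
\end{equation}
is a term in the other registers. The given register is used nowhere outside
this gate.
\end{enumerate}
A term is \emph{regular} if in each of its gates
$\theta_i\notin\{x_{i-1},x_i\}$ for all $i$ and all states of the other
registers. Its \emph{depth} is the largest number of nested gates. It has
\emph{size at most} $M$ if $M\ge2$ bounds the number of subterms, the lengths
of the registers, all the numbers $|c|+\sum w_i$ and $|\theta_i|$, and the
absolute values of all subterms.
\end{definition}

The equality in \eqref{eq:Gamma} follows from
$[x]_a^b=b+(a-x)^+-(b-x)^+$ and $\max(x,a)=x+(a-x)^+$. Its right-hand side is
what remains of the logarithm of \eqref{eq:gate} when each sum is replaced by
its largest summand. The next result makes this standard passage quantitative.

\begin{proposition}[terms are log-permeabilities]
\label{prop:realise}
There is $H_0=H_0(\beta)$ with the following property. Given a regular term
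$x$ of size at most $M$ and an integer $H\ge H_0M^2$, one can construct in
time $H^{O(1)}$ a cluster, of depth at most that of $x$, such that
\[
|\log_\Lambda\Pi-x|\le\tfrac12,\qquad \Lambda:=\pi^{2H},
\]
in all states of the input registers.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Two features of terms shape what follows. Their weights are non-negative.
Their values must also stay polynomially bounded, since constants are realised
by rows of levels.

\subsection{Clauses}

A \emph{sentence} is an expression $Q_1\xi_1\cdots Q_k\xi_k\,\Phi$, where each
$Q_t$ is $\exists$ or $\forall$, the variables range over $\{1,\dots,q\}$, and
$\Phi$ is a conjunction of disjunctions of literals $\xi_t\ne a$. In this
section ``polynomial'' means polynomial in $k$, $q$ and the length of $\Phi$.

Put $m=3q+1$. Give each variable two registers of $m$ flags, with states $j_t$
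and $\bar\jmath_t$. The value $\xi_t$ is encoded by any of the three pairs with
\[
\lceil j_t/3\rceil=\xi_t,\qquad \bar\jmath_t=m-j_t .
\]
On such pairs $\xi_t\ne a$ is equivalent to ``$j_t\ge3a+1$ or
$\bar\jmath_t\ge3(q-a)+4$'', which is a disjunction of two flags. Make this
substitution in $\Phi$, and add the one-flag clauses $j_t\ge1$ and
$\bar\jmath_t\ge1$ for every $t$. The result is a conjunction of disjunctions
of flags. Let $V_k\in\{0,1\}$ be its truth value, which is defined in all
states of the registers.

Call a function of the first $t$ pairs of registers \emph{admissible} if it
takes values in $\{0,\dots,q\}$, vanishes when any of these registers is in
state $0$, and depends on each state $j$ only through $\lceil j/3\rceil$. All
flags used above have index $1$ modulo $3$, so $V_k$ is admissible.

Repeat each clause $5q$ times, let $c$ be the resulting number of clauses, and
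put $W=6c\ge30q$. Let $e_t=\sum_{i\le t}(j_i+\bar\jmath_i-m)$. A term $x$ in
the first $t$ pairs \emph{carries} a function $V$, with \emph{offsets}
$\gamma_\pm\ge0$, if
\begin{equation}
x=\begin{cases}
We_t+\gamma_+,& e_t>0,\\
3V,& e_t=0,\\
We_t-\gamma_-,& e_t<0.
\end{cases}
\label{eq:carry}
\end{equation}
As for a slice function \cite{B82}, all the information lies on the slice
$e_t=0$. Off the slice the term is known in advance.

\begin{lemma}[the clauses]
\label{lem:leaf}
There is a regular term of depth $2$ and polynomial size that carries $V_k$,
with $\gamma_+=3$ and $\gamma_-=0$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_{2km}$ be the flags of the $k$ pairs, so that
$\sum f_i=e_k+km$ and $|e_k|\le km$. Take a new register of two flags, with
state $g$. For each clause $A$, viewed as a set of flags, put
\[
y_A=3\sum_{i\in A}f_i+6km(g-1).
\]
This is a multiple of $3$. It is positive exactly when $g=2$, or when $g=1$
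and $A$ is satisfied. Take a further register with a single flag $f$, and
apply to $y_A+f$ the gate on that register with threshold $2$. The gate is
regular, and its value is
\[
\min(y_A,2)+\max(y_A+1,2)-2=y_A+\mathbf 1\{y_A>0\}.
\]
Add $3\sum_{i\notin A}f_i-3km$ and sum over the $c$ clauses. This gives a term
with values
\[
x_g=3ce_k+6ckm(g-1)+n_g ,
\]
where $n_0=0$, $n_2=c$ and $n_1$ is the number of satisfied clauses.

Now apply the gate on $g$ with thresholds $c-4$ and $c-1$. We always have
$x_0<0$ and $x_2>c$. Let $E$ be the condition that $e_k>0$, or that $e_k=0$
and $V_k=1$. If $E$ holds then $x_1\ge c$, and otherwise $x_1\le c-5$. The
gate is therefore regular and has value $6ce_k+1+3\cdot\mathbf 1_E$. Subtract
$1$.
\end{proof}

\subsection{Quantifiers}

\begin{lemma}[eliminating one variable]
\label{lem:stage}
Let a regular term $x$ carry an admissible function $V$ of $t$ pairs, and let
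$\kappa\in\{1,\dots,q\}$. Two gates and two affine summands turn $x$ into a
regular term carrying the admissible function
\[
V'(\,\cdot\,)=\#\{a\in\{1,\dots,q\}:V(\,\cdot\,,3a,m-3a)\ge\kappa\}
\]
of $t-1$ pairs, with offsets $\gamma_+'=\gamma_++\gamma_-+2Wm$ and
$\gamma_-'=m$.
\end{lemma}

\begin{proof}
Admissibility of $V'$ is immediate. Fix the first $t-1$ pairs, and write
$e=e_{t-1}$, $j=j_t$ and $s=3\kappa-2$.

\emph{The first gate compares with $\kappa$.} Apply to $x+\bar\jmath_t$ the
gate on the register $\bar\jmath_t$ with thresholds $\theta_i=s+i$. By
\eqref{eq:carry}, $x$ is negative, or at least $W$, or a multiple of $3$. So
$x\notin\{s,s+1\}$ and the gate is regular. If $x_i$ denotes the value of $x$
at $\bar\jmath_t=i$, the gate equals
\[
Y=\min(x_0,s+1)+\sum_{i=1}^{m-1}\mathbf 1\{x_i>s\}+(x_m-s)^+ .
\]
Put $z=e+j$, so that $x_i$ is given by \eqref{eq:carry} with $e_t=z+i-m$. Then
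$Y=y(z)+\eta$, where $y$ and $\eta$ are as follows, $V$ being evaluated at
$(\,\cdot\,,j,m-z)$:
\[
\begin{array}{l|l|l}
 & y(z) & \eta\\ \hline
z<0 & W(z-m)-\gamma_- & 0\\
z=0 & -Wm-\gamma_- & (3V-s)^+\\
0<z<m & W(2z-m)+\gamma_+-\gamma_-+z-1-s & \mathbf 1\{V\ge\kappa\}\\
z=m & Wm+\gamma_++m-1-s & \min(3V,s+1)\\
z>m & Wz+\gamma_++m & 0
\end{array}
\]
The function $y$ does not involve $V$. In every case $0\le\eta\le3q$ and
$y(z+1)-y(z)\ge W$. Hence
\begin{equation}
y(z)-1<Y<y(z+1)-1 .
\label{eq:window}
\end{equation}

\emph{The second gate sums.} Apply to $Y$ the gate on the register $j$ with
thresholds $\theta_i=y(i)-1$. It is regular by \eqref{eq:window}.

If $e>0$, then $Y_j>\theta_{j+1}$ for $j<m$ and $Y_m>\theta_m$, so the gate
equals $Y_m=y(m+e)$. If $e<0$, then $Y_j<\theta_j$ for $j\ge1$ and
$Y_0<\theta_1$, so it equals $Y_0=y(e)$. If $e=0$, no summand is truncated and
it equals $y(0)+m+\sum_{j=0}^m\eta_j$. In that case $\eta_0=\eta_m=0$, because
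$V$ vanishes at $(\,\cdot\,,0,m)$ and at $(\,\cdot\,,m,0)$. The remaining $j$
encode each $a\in\{1,\dots,q\}$ three times, so $\sum_j\eta_j=3V'$.

Subtract $y(0)+m$. The three cases become $We+\gamma_++\gamma_-+2Wm$, $We-m$
and $3V'$, as required.
\end{proof}

The offsets grow by a bounded polynomial amount with each variable. They do
not double, because off the slice only one summand of the second gate escapes
truncation.

\begin{theorem}[support or resistance]
\label{thm:cluster}
Fix $\beta\in(0,1)$ and $\Lambda_0>1$. From a sentence with $k$ variables one
can construct, in polynomial time, a closed cluster of depth at most $2k+2$
with $\Pi\ge\Lambda_0$ if the sentence is true and $\Pi\le1/\Lambda_0$ if it
is false.
\end{theorem}

\begin{proof}
Put $\kappa_t=1$ if $Q_t=\exists$, $\kappa_t=q$ if $Q_t=\forall$, and
$\kappa_{k+1}=1$. Start from Lemma~\ref{lem:leaf}. For $t=k,\dots,1$, apply
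Lemma~\ref{lem:stage} to $V_t$ with $\kappa=\kappa_{t+1}$ and call the result
$V_{t-1}$. By downward induction, at any encoding of $\xi_1,\dots,\xi_t$ the
inequality $V_t\ge\kappa_{t+1}$ holds exactly when
$Q_{t+1}\xi_{t+1}\cdots Q_k\xi_k\,\Phi$ is true.

Since $e_0=0$, the final term has value $3V_0$. After subtracting
$3\kappa_1-1$ it is at least $1$ for a true sentence and at most $-2$ for a
false one. Its depth is $2k+2$. The offsets never exceed $3+k(2W+1)m$, and all
thresholds are explicit in terms of them. The term thus has polynomial size
and can be written down in polynomial time. Apply
Proposition~\ref{prop:realise}, with $H$ large enough that
$\Lambda^{1/2}\ge\Lambda_0$.
\end{proof}

\section{Verification of the lower bound}
\label{sec:verify}

We return to the diffusion. The following lemma says that the discounted time
to cross a narrow cluster is that of a single level with the same
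permeability.

\begin{lemma}[a narrow cluster]
\label{lem:narrow}
Fix $y>0$. Place a closed cluster at the log-prices $\delta,\dots,N\delta$,
where $b:=(N+1)\delta\le y/2$, and suppose that the chart has no other level
in $(-\infty,y]$. Then
\[
\psi:=\E_0\bigl[e^{-rT_y}\bigr]
=\frac1{\varphi_0(y)+\alpha_2\varphi_1(y)/\Pi}+O(C^N\delta).
\]
The function $u(x)=\E_x[e^{-rT_y}]$ satisfies $u'(y^-)\le C_1$. The constants
depend only on $\beta,\mu,\sigma,r,y$.
\end{lemma}

\begin{proof}
The flags of the cluster are determined by $x$ when $x\le\delta$ or
$x\ge N\delta$. For $x\le\delta$ we have $u(x)=\psi e^{\alpha_2x}$. On
$[N\delta,y]$, an interval of length between $y/2$ and $y$, the function $u$
solves $\Lop u=ru$ and lies in $[0,1]$. So $u'$ and $u''$ are bounded there by
a constant, which gives the last assertion.

Write $O^*(\cdot)$ for $O(C^N\,\cdot)$, where $C$ may change from line to
line. On the nodes $0,\delta,\dots,b$, the odds of an upward step are those of
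the ideal walk multiplied by $e^{2\nu\delta/\sigma^2}$. Each direction has
probability at least some $c_0>0$. The mean number of steps before leaving
$(0,b)$ is therefore at most $Nc_0^{-N}$, and both crossing probabilities are
at least $c_0^N$. Each step has mean duration $O(\delta^2)$, and it can be
coupled to an ideal step with failure probability $O(\delta)$. The exit time
from $(0,b)$ thus has mean $O^*(\delta^2)$, and the crossing probabilities are
$\tilde p^\pm=p^\pm+O^*(\delta)$.

With $D=u(b)-u(0)$, the strong Markov property gives
\[
u(\delta)-u(0)=\tilde p^+D+O^*(\delta^2),\qquad
u(b)-u(N\delta)=\tilde p^-D+O^*(\delta^2).
\]
The left-hand sides are $\alpha_2\psi\delta+O(\delta^2)$ and
$u'(b)\delta+O(\delta^2)$. Hence $u(b)=\psi+O^*(\delta)$ and
$u'(b)=\alpha_2\psi/\Pi+O^*(\delta)$. Substitute these in
$1=u(y)=u(b)\varphi_0(y-b)+u'(b)\varphi_1(y-b)$, and use $\varphi_0\ge1$.
\end{proof}

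\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two known results. Deciding the truth of a quantified Boolean formula
in conjunctive normal form is PSPACE-hard \cite{SM73}. These formulae are our
sentences with $q=2$. Under ETH, no algorithm decides in time
$G(k)q^{o(k)}$, with $G$ computable, whether a graph on $q$ vertices has a
clique of size $k$ \cite{CHKX06}. This question is the existential sentence
with a clause $(\xi_t\ne a)\vee(\xi_{t'}\ne a')$ for every $t<t'$ and every
pair $a,a'$ of equal or non-adjacent vertices.

It therefore suffices to turn the cluster of Theorem~\ref{thm:cluster}, in
polynomial time and without increasing its depth, into an input with
$v\ge KS_0$ if $\Pi\ge\Lambda_0$ and $v=S_0$ if $\Pi\le1/\Lambda_0$. For
cliques this gives $L=q^{O(1)}$ and $d\le2k+2$, and the assertion under ETH
follows.

\smallskip
\emph{(a) The chart.} Let $S_0=1/2$ and $x_0=-\log2$. Put $U(x)=e^x$ for
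$x\le x_0$ and
\[
U(x)=e^{x_0}(\varphi_0+\varphi_1)(x-x_0),\qquad x\ge x_0 .
\]
The function $\varphi_0+\varphi_1$ is a convex combination of $e^{\alpha_1t}$
and $e^{\alpha_2t}$ with mean exponent $1$. By Jensen's inequality $U(x)>e^x$
for $x>x_0$. Choose $y>0$ such that $e^y$ is rational and $e^y<U(0)$. Put
$\psi_1=\frac12(\varphi_0(y)+\alpha_2\varphi_1(y))^{-1}$, and choose $A>y$
with $2^{-\alpha_2}\psi_1e^{A-1}\ge K$.

The chart consists of the cluster at $\delta,\dots,N\delta$ and of fixed
supports at those points $y+i\Delta$, $i\ge1$, that lie below $A$. We claim
that, for a sufficiently small constant $\Delta$,
\begin{equation}
\E_y\bigl[e^{-rT_A}\bigr]\ge e^{-1}.
\label{eq:ladder}
\end{equation}
Let $P$ be the logarithmic derivative of $x\mapsto\E_x[e^{-rT_A}]$ on $[b,A]$.
On $[b,y]$ this function is a multiple of $u$, and $u(y)=1$, so $P(y)\le C_1$.
Between supports,
\[
P'=(\alpha_2-P)(P-\alpha_1)\le C_2:=\tfrac14(\alpha_2-\alpha_1)^2 ,
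\]
and by \eqref{eq:defect} each support divides $P$ by $\pi$. On the gap that
starts at $y+i\Delta$ we therefore have
$P\le C_1\pi^{-i}+C_2\Delta\pi/(\pi-1)$. It follows that
$\int_y^AP\le\Delta\pi(C_1+C_2A)/(\pi-1)$. Choosing $\Delta$ so that this is
at most $1$, with $e^\Delta$ rational, gives \eqref{eq:ladder}.

By Lemma~\ref{lem:narrow} we can now choose a constant $\Lambda_0$, and then
$e^\delta=1+2^{-J}$ with $J=O(N)$, so that
\[
\Pi\ge\Lambda_0\ \Rightarrow\ \psi\ge\psi_1,\qquad
\Pi\le1/\Lambda_0\ \Rightarrow\ e^y+\psi\,C_0e^A\le U(0).
\]
All prices in the chart are rationals of polynomial length.

\smallskip
\emph{(a) The value.} If $\Pi\ge\Lambda_0$, selling at $T_A$ yields at least
$2^{-\alpha_2}\psi_1e^{-1}e^A\ge KS_0$.

Suppose that $\Pi\le1/\Lambda_0$. From $0$, a sale before $T_y$ yields at most
$e^y$, so Lemma~\ref{lem:apriori} gives $v(0)\le e^y+\psi C_0e^A\le U(0)$. Up
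to $T_0$ the process $e^{-rt}U(X_t)$ is a non-negative supermartingale. It
dominates the discounted pay-off, and at $T_0$ it dominates the discounted
value. Hence $v\le U(x_0)=S_0$.

\smallskip
\emph{(b) The chart.} Here we use prices rather than log-prices. Let $S_0=2$.
Put a fixed resistance at $3$ and the cluster at $I+1,\dots,I+N$, where
$I=O(N)$ is an integer with $3+\pi(I-3)\ge I+N+1$. Since $\mu=0$, the price is
a local martingale away from the levels, and its steps between integers inside
the cluster are exactly those of the ideal walk.

Let $s$ be continuous with $s(x)=x$ for $x\le3$, slope $\pi$ on $[3,I+1]$,
increment $\pi R$ from $I+1$ to $I+N$, and slope $\pi/\Pi$ above $I+N$. On
$(I,I+N+1)$ define $s$, as a function of the price and the flags, to be the
mean of $s$ at the exit from that interval. By \eqref{eq:scale} the two
definitions agree on $[I,I+1]$ and on $[I+N,I+N+1]$. Together with
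\eqref{eq:defect} at the price $3$, this shows that $s(S_t,F_t)$ is a
non-negative local martingale.

\smallskip
\emph{(b) The value.} If $\Pi\le1$, then $s$ dominates the price, because
$s(I)\ge I+N+1$ and $\pi/\Pi\ge1$. So $v=S_0$ for every $r>0$.

Let $\Lambda_0=(1+\pi)(2K+1)$ and suppose that $\Pi\ge\Lambda_0$. We have
$s(I+N+1)=s(I)+\pi/p^+\le C^N$ for a constant $C$. Choose an integer
$Y\ge\Lambda_0C^N$ with $\log Y=O(N)$. Then $s(Y)\le(1+\pi)Y/\Lambda_0$. Let
$T$ be the exit time of $S$ from $(1,Y)$. The exit is at $Y$ with probability
$1/(s(Y)-1)$, so
\[
v\ge Y\Bigl(\frac1{s(Y)}-r\,\E T\Bigr)\ge2K+1-rY\,\E T .
\]
To bound $\E T$, use the nodes $1,2,\dots,I+N+1,Y$. From any interior node,
the next steps lead straight up to $Y$ with probability at least
$2^{-O(N)}/Y$. A step from a node $z$ has mean duration at most
$Y^2/\sigma^2$, since $(S-z)^2$ has no local-time term and has drift
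$\sigma^2S^2\ge\sigma^2$. Thus $Y\,\E T\le2^J$ for some $J=O(N)$ that depends
on the cluster only through $N$. With $r=2^{-J}$ we obtain $v\ge2K=KS_0$.
\end{proof}

\section{The upper bounds}
\label{sec:upper}

Both algorithms rest on the classical wiping-out property of relays; compare
\cite{TM20,FMT22}. In this section ``polynomial'' refers to $L/\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It is enough to achieve relative error $O(\varepsilon)$, and we may assume
that $4|\nu|\varepsilon\le\sigma^2$.

\smallskip
\emph{Step 1: a finite problem.} The levels, the finite triggers and $X_0$ lie
in $[-L,L]$. The identities $|\alpha_1|\alpha_2=2r/\sigma^2$ and
$(\alpha_2-1)(1-\alpha_1)=2(r-\mu)/\sigma^2$ show that $t_*=O(L)$. Let
$A\ge L+t_*$. By Lemma~\ref{lem:apriori} a forced sale at $A$ costs nothing.
Below $-L$ the discounted price is a supermartingale, so
\[
v(-A)\le e^{-A}+e^{-\alpha_2(A-L)}C_0e^L .
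\]
For a suitable $A=O(L+\log(1/\varepsilon))$, a forced sale at $\pm A$
therefore costs at most $\varepsilon S_0$.

Take as nodes $\pm A$, $X_0$, the levels and the finite triggers, and divide
each gap equally into the least number of parts of length at most
$\varepsilon$. This gives nodes $x_0<\dots<x_N$, with $N$ polynomial and with
gaps at least $2^{-O(L)}\varepsilon$. If $z$ is the last node visited, then
$(X-z)^2$ has no local-time term and has drift at least $\sigma^2/2$ until the
next step. Postponing a sale to the next step thus takes mean time at most
$2\varepsilon^2/\sigma^2$, and lowers $X$ by at most $2\varepsilon$.

Consequently $v$ agrees, within a factor $1+O(\varepsilon)$, with the value of
the discrete stopping problem
\begin{equation}
w(\omega)=\max\bigl\{e^x,\ Q^+(\omega)w(\omega^+)+Q^-(\omega)w(\omega^-)\bigr\},
\qquad w=e^x\text{ at }x=\pm A .
\label{eq:bellman}
\end{equation}
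Here $\omega=(x,f)$ is a state at a node, $\omega^\pm$ are the states after a
step up or down, and $Q^\pm$ are the discounted probabilities of these steps.
Let $a$ and $b$ be the gaps below and above $x$, and let $\pi_\omega$ be the
current permeability at $x$, equal to $1$ if $x$ is not a level. By
\eqref{eq:defect},
\[
Q^+\varphi_0(b)+Q^-\varphi_0(-a)=1,\qquad
Q^+\varphi_1(b)+\pi_\omega Q^-\varphi_1(-a)=0 .
\]
So $Q^\pm$ can be computed to polynomially many digits in polynomial time. On
$[-1,1]$ we have $\varphi_0(t)\ge1+c\,rt^2$ for a constant $c>0$. The first
equation then gives $Q^++Q^-\le1-\gamma$, with $\log(1/\gamma)$ polynomial.
Thus \eqref{eq:bellman} is the fixed-point equation of a
$(1-\gamma)$-contraction. We round its coefficients down to polynomially many
digits, which changes $w$ by at most $\varepsilon S_0$.

\smallskip
\emph{Step 2: time.} Group the reversing levels by the length of the longest
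nested chain in which they are innermost. There are $d$ groups, and none
contains a nested pair. Each group can therefore be ordered so that $l_i$ and
$h_i$ are both non-decreasing. Reaching a node sets an initial segment of its
flags to $1$ and a final segment to $0$. At all times the group consists of an
initial segment of ones, a final segment of zeros, and between them flags
with their initial values.

At most $(N+1)(n+1)^{2d}$ states are therefore reachable. On these states $w$
is the least solution of the linear inequalities $w\ge e^x$ and, at interior
nodes, $w\ge Q^+w(\omega^+)+Q^-w(\omega^-)$. It is found by minimising
$\sum_\omega w(\omega)$. Linear programming takes polynomial time \cite{K79},
which proves (i).

\smallskip
\emph{Step 3: space.} For a state $\omega$ at or below $x_i$, let
$Z_i(\omega)$ be the set of states at $x_i$ that can be reached from $\omega$
without going above $x_i$. In such a state, a flag with upper trigger at most
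$x_i$ equals $1$. Any other flag equals $1$ exactly when it did so in $\omega$
and the path has stayed above its lower trigger. The state is thus determined
by the lowest node visited. Hence $Z_i(\omega)$ has at most $N+1$ elements and
can be listed in polynomial time.

For $y:Z_i(\omega)\to[0,e^A]$, let $w_i(\omega;y)$ be the value of the
discrete problem when the walk is stopped on reaching $x_i$ and is paid $y$
there. It is $1$-Lipschitz in $y$ for the maximum norm. It is known at once if
$\omega$ is at $x_0$ or at $x_i$. Otherwise put $Z=Z_{i-1}(\omega)$. For
$\zeta\in Z$ we have $\zeta^+\in Z_i(\omega)$ and
$Z_{i-1}(\zeta^-)\subset Z$. By dynamic programming,
$w_i(\omega;y)=w_{i-1}(\omega;z^*)$, where $z^*$ is the fixed point of the
$(1-\gamma)$-contraction
\[
(\mathcal Tz)(\zeta)=\max\bigl\{e^{x_{i-1}},\
Q^+(\zeta)y(\zeta^+)+Q^-(\zeta)\,w_{i-1}(\zeta^-;z)\bigr\},\qquad\zeta\in Z .
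\]
Suppose that $w_{i-1}$ is evaluated with error at most $\eta$, and that each
iterate is rounded with error at most $\eta$. Then
$O(\gamma^{-1}\log(e^A/\eta))$ iterations give $z^*$ within $3\eta/\gamma$,
and so $w_i$ within $4\eta/\gamma$. Precision $(\gamma/4)^N\varepsilon S_0$ at
the bottom of the recursion suffices for $w=w_N(\,\cdot\,;e^A)$. Each of the
$N$ nested calls stores a bounded number of lists of at most $N+1$ states or
numbers, and a counter, all of polynomial length. This proves (ii).
\end{proof}

\section{Conclusion}
\label{sec:concl}

With fixed roles, one concave majorant solves the liquidation problem for any
number of levels \cite{M2}. Once levels may also reverse their roles, no
polynomial-time test for selling and no polynomial-time constant-factor
estimate of the value can cover all charts, unless
$\mathrm P=\mathrm{PSPACE}$. The obstruction appears before any optimisation:
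by Theorem~\ref{thm:cluster}, it is already hard to tell whether a group of
levels acts as a support or as a resistance.

\paragraph{Tractable charts.}
If every reversing level counts as broken after the same percentage move, all
trigger intervals have equal length and $d\le1$. With $d$ different percentage
rules the depth is at most $d$. Theorem~\ref{thm:upper}(i) then applies,
however many levels there are and however their intervals overlap.

\paragraph{Time scales.}
In both of our constructions the horizon $1/r$ is exponentially longer than
the time needed to move between neighbouring levels. We prove no lower bound
when that ratio is polynomial. Hardness with a constant gap seems unlikely
there on a bounded price range, in view of the randomised scheme of Chen and
Goldberg \cite{CG18} for bounded pay-offs and polynomially many exercise
dates. The complexity of the exact selling decision in that regime is left
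open.

\appendix

\section{Realisation of terms}
\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{prop:realise}]
Take $H_0$ so large that $\Lambda\ge2(9M)^M$, that $\Lambda\ge\pi(2HM+3)$, and
that $\Lambda$ exceeds the implied constants below, which depend only on
$\beta$. We show by induction that a subterm $x$ which itself has $k$ subterms
is realised by a cluster with
\begin{equation}
|\log_\Lambda\Pi-x|\le(9M)^k/\Lambda,\qquad 1/p^+\le\Lambda^{6Mk},
\label{eq:IH}
\end{equation}
in all states of its inputs. Since $k\le M$, the first bound is at most
$\frac12$.

\smallskip
\emph{Affine terms.} Use $2H|c|$ fixed levels, supports if $c>0$ and
resistances if $c<0$. For each $i$, use $Hw_i$ fixed supports and $Hw_i$
levels governed by the flag $f_i$. Add one fixed support and one fixed
resistance, so that the cluster is not empty. By Lemma~\ref{lem:series},
$\Pi=\Lambda^x$ exactly. With no internal flags, $1/p^+$ is the sum of the
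increments of the ordinary scale function, the first being $1$. There are at
most $2HM+3$ increments, each at most $\pi\Lambda^M$, so
$1/p^+\le\Lambda^{M+1}$.

\smallskip
\emph{Sums.} Place the clusters side by side. By Lemma~\ref{lem:series} the
errors add and the bounds on $1/p^+$ multiply, which preserves \eqref{eq:IH}.

\smallskip
\emph{Gates.} Apply Proposition~\ref{prop:gate} with
\[
u_i=H(14M^2-\theta_i),\qquad v_i=H(14M^2+\theta_i).
\]
Next to the gate place $|u_1-v_m|\le2HM$ fixed levels, which cancel the factor
$\pi^{u_1-v_m}$ in \eqref{eq:gate}. Since
$\pi^{v_i-u_i}=\Lambda^{\theta_i}$,
\[
(\pi-1)(\lambda_i+R_j+\rho_i/\Pi_j)
=\pi^{u_i}\bigl(1+\Lambda^{\theta_i}/\Pi_j\bigr)
+\bigl[(\pi-1)R_j-1-1/\Pi_j\bigr].
\]
By \eqref{eq:PiR} and \eqref{eq:IH}, the square bracket is at most
$\pi\Lambda^{6M^2}$ in absolute value, whereas
$\pi^{u_i}\ge\Lambda^{7M^2-M/2}$. Hence
\begin{equation}
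(\pi-1)(\lambda_i+R_j+\rho_i/\Pi_j)
=\pi^{u_i}\bigl(1+\Lambda^{\theta_i}/\Pi_j\bigr)(1+\eta_{ij}),
\qquad|\eta_{ij}|\le1/\Lambda .
\label{eq:factor}
\end{equation}

Put $y_j=\log_\Lambda\Pi_j$ and $\chi(t)=\log_\Lambda(1+\Lambda^t)$. By
\eqref{eq:gate} and \eqref{eq:factor}, $\log_\Lambda\Pi$ differs by at most
$4m/\Lambda$ from
\[
y_m+\sum_{i=1}^m\bigl(\chi(\theta_i-y_i)-\chi(\theta_i-y_{i-1})\bigr).
\]
The function $\chi$ is $1$-Lipschitz, and $|\chi(t)-t^+|\le1/\Lambda$ for
$|t|\ge1$. By regularity, $\theta_i-x_i$ and $\theta_i-x_{i-1}$ are non-zero
integers. Comparing with \eqref{eq:Gamma}, we obtain
\[
|\log_\Lambda\Pi-\Gamma|\le(2m+1)\frac{(9M)^{k-1}}\Lambda+\frac{6m}\Lambda
\le\frac{(9M)^k}\Lambda .
\]

For the second bound, $\rho_{m+1}/\rho_1=O(\Lambda^M)$. By \eqref{eq:factor}
and $\Pi_0\ge\Lambda^{-M-1}$, the bracket in \eqref{eq:gatep} is
$O(\Lambda^{2M+1})$. The cancelling levels contribute a factor at most
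$\Lambda^{M+1}$, as in the affine case. Therefore
$1/p^+=O(\Lambda^{4M+2})\le\Lambda^{6M}$. This bound does not grow with the
common offset $14HM^2$ in $u_i$ and $v_i$, so the same offset serves for every
gate.

\smallskip
Each of the at most $M$ subterms adds $O(HM^2)$ sites, so the construction
takes time $H^{O(1)}$. A nested chain of trigger intervals contains at most
one interval from each gate, and these gates are nested in the term. This
gives the bound on the depth.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS17} L.~H.~R. Alvarez E. and P.~Salminen. Timing in the presence of
directional predictability: optimal stopping of skew Brownian motion.
\emph{Math. Methods Oper. Res.} 86 (2017), 377--400.

\bibitem{B82} S.~J. Berkowitz. On some relationships between monotone and
non-monotone circuit complexity. Technical report, University of Toronto,
1982.

\bibitem{CHKX06} J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia. Strong
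computational lower bounds via parameterized complexity. \emph{J. Comput.
System Sci.} 72 (2006), 1346--1367.

\bibitem{CG18} Y.~Chen and D.~A. Goldberg. Beating the curse of
dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

\bibitem{DK03} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for
one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107 (2003),
173--212.

\bibitem{FMT22} P.~L. Ferrari, M.~Mungan and M.~M. Terzi. The Preisach graph
and longest increasing subsequences. \emph{Ann. Inst. Henri Poincar\'e D} 9
(2022), 643--657.

\bibitem{F26} P.~Frydrych. Preisach attention: a hysteretic model of
sequential memory. arXiv:2605.23603.

\bibitem{HS81} J.~M. Harrison and L.~A. Shepp. On skew Brownian motion.
\emph{Ann. Probab.} 9 (1981), 309--313.

\bibitem{HJLM26} V.~Henderson, S.~Jacka, R.~Liu and J.~Maeda. The support and
resistance line method: an analysis via optimal stopping. 2026;
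arXiv:2103.02331.

\bibitem{JM20} S.~D. Jacka and J.~Maeda. An optimal stopping problem modeling
technical analysis. Preprint, 2020.

\bibitem{K79} L.~G. Khachiyan. A polynomial algorithm in linear programming.
\emph{Dokl. Akad. Nauk SSSR} 244 (1979), 1093--1096.

\bibitem{LG84} J.-F. Le~Gall. One-dimensional stochastic differential
equations involving the local times of the unknown process. In
\emph{Stochastic Analysis and Applications}, Lecture Notes in Math. 1095,
Springer, 1984, 51--82.

\bibitem{M1} J.~Maeda. Optimal liquidation with support and resistance levels
under multi-skew Brownian motion. arXiv:2609.35063, version of September 2026.

\bibitem{M2} J.~Maeda. Optimal entry and exit with support and resistance
levels under multi-skew Brownian motion. arXiv:2609.35063, version of December
2026.

\bibitem{M3} J.~Maeda. Buying at support: the entry problem under multi-skew
Brownian motion. arXiv:2610.04990.

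\bibitem{MGLA00} M.~Mundhenk, J.~Goldsmith, C.~Lusena and E.~Allender.
Complexity of finite-horizon Markov decision process problems. \emph{J. ACM}
47 (2000), 681--720.

\bibitem{PT87} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of
Markov decision processes. \emph{Math. Oper. Res.} 12 (1987), 441--450.

\bibitem{P35} F.~Preisach. \"Uber die magnetische Nachwirkung. \emph{Z. Phys.}
94 (1935), 277--302.

\bibitem{SR17} S.~Schubert and G.~Radons. Preisach models of hysteresis driven
by Markovian input processes. arXiv:1706.05182.

\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring
exponential time. In \emph{Proc. 5th ACM Symposium on Theory of Computing},
1973, 1--9.

\bibitem{TM20} M.~M. Terzi and M.~Mungan. State transition graph of the
Preisach model and the role of return point memory. arXiv:2001.08486.

\end{thebibliography}

\end{document}
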